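\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{problem*}{Problem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\title{Almost Global Safe Stabilization of Fully Actuated Systems by Choosing the Directions of a CLF-CBF Complementarity Controller}
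\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The differential complementarity (DCP) controller of Yi, Koga, Gavrea, and Atanasov applies one input to enforce a control Lyapunov function (CLF) constraint and another to enforce a control barrier function (CBF) constraint. Complementarity fixes the magnitudes of these inputs and leaves their directions free. This paper asks which obstacles can be overcome by choosing the directions alone, with both certificates held fixed. We consider smooth fully actuated systems without input bounds, connected safe sets with compact smooth boundary, and a CLF decay rate that the drift alone does not attain. In dimension three and higher, every such safe set admits locally Lipschitz directions under which almost all safe states converge to the origin. For generic obstacles, the remaining trajectories can be made to converge to finitely many hyperbolic saddles. In the plane, we identify a type of boundary arc that defeats all directions. For generic planar obstacles that leave one nominal trajectory unobstructed, this is the only obstruction, and in its absence we attain the minimum of one undesired equilibrium per obstacle.
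\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} control Lyapunov function (CLF) and a control barrier function (CBF) are usually designed separately, the first from the plant and the second from the environment. A feedback law then arbitrates between them, most often through a quadratic program (QP) \cite{ames}. This keeps the state safe but may stop it in front of an obstacle. Bounded obstacles are a topological obstruction to global convergence under continuous feedback, so the natural goal is convergence from almost every safe state. Navigation functions achieve this for arbitrary smooth obstacles \cite{kr}, but they replace the given CLF. It is less clear what can be achieved when both certificates must be kept.

Reis et al.~\cite{reis1} showed that a CLF-CBF QP can create attracting equilibria on the boundary of the safe set. Interior equilibria can be removed \cite{tan}, whereas boundary equilibria and their stability persist under a broad class of changes of the CBF \cite{chen}. Mestres et al.~\cite{mestres} study equilibria and limit cycles of safety filters. For planar linear systems, they also exhibit a nonconvex obstacle at which changing the nominal controller does not remove a stable equilibrium. Existing remedies deform a quadratic CLF \cite{reis1,reis2}, map the obstacles to balls \cite{notomista}, rotate the dynamics around star-shaped obstacles and trees of them \cite{huber}, or add a constraint that forces tangential motion \cite{goncalves,xue}. Yi et al.~\cite{yi} keep both certificates and add no constraint. Their controller solves a Differential Complementarity Problem (DCP) for the magnitudes of two inputs, applied along a stability direction $w_l$ and a safety direction $w_h$. By adding a large tangential term to $w_h$, they confine the undesired equilibria to a small part of the boundary. They keep $w_l$ fixed and do not determine the region of attraction. We ask how much the two directions can achieve together.

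Our first contribution answers this question in dimension $n\ge3$. We assume smooth data, full actuation, a connected safe set with compact boundary, and a CLF constraint that is active away from the origin (Assumptions~\ref{as:data} and~\ref{as:rate}). Then some pair of directions gives almost global convergence, whatever the shape, number, and topology of the obstacles (Theorem~\ref{th:all}). For generic obstacles, it suffices to tilt $w_l$ \emph{toward} the obstacle with one scalar gain and to compute $w_h$ from a second Lyapunov function. Every trajectory then converges, and all undesired equilibria are hyperbolic saddles (Theorem~\ref{th:generic}). To our knowledge, this is the first such guarantee for arbitrary obstacle shapes with a continuous controller that enforces a prescribed CLF rate whenever a prescribed CBF constraint is not tight.

Our second contribution shows that the plane is different (Theorem~\ref{th:plane}). An explicit pattern of critical points of the CLF along the boundary traps an open set of states. Unlike the example in \cite{mestres}, this obstruction holds for all nominal controllers that decrease the CLF and all correction directions at once. If there are finitely many critical points and some nominal trajectory misses the obstacles, there is no other obstruction. This criterion covers the three scenarios simulated in \cite{yi}.

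\section{Preliminaries}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
with $n\ge2$ and $f(0)=0$. We are given a CLF $V$ with a class $\calK$ rate $\alpha_l$, and a CBF $h$ with an extended class $\calK$ rate $\alpha_h$. The safe set is $\calC=\{h\ge0\}$. Write
\[
F_l=\calL_fV+\alpha_l(V),\qquad F_h=\calL_fh+\alpha_h(h),
\]
and $(s)_+=\max\{s,0\}$. The CLF-CBF-DCP controller of \cite{yi} is $u=w_l\bar u_l+w_h\bar u_h$, where the scalars $\bar u_l,\bar u_h$ solve
\begin{equation}\label{eq:dcp}
\begin{aligned}
&0\le\bar u_l\perp -F_l-\calL_GV\,w_l\bar u_l\ge0,\\
&0\le\bar u_h\perp F_h+\calL_Gh\,(w_l\bar u_l+w_h\bar u_h)\ge0 .
\end{aligned}
\end{equation}
Here $a\perp b$ means $ab=0$.

\begin{definition}
Directions $w_l,w_h:\calC\setminus\{0\}\to\R^m$ are \emph{admissible} if they are locally Lipschitz, $\calL_GV\,w_l<0$, and $\calL_Gh\,w_h>0$ wherever $\nabla h\ne0$. They are \emph{almost globally stabilizing} if, in addition, the origin is asymptotically stable and attracts Lebesgue-almost every point of $\calC$.
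\end{definition}

The design in \cite{yi} uses $w_l=-\calL_GV^\top$ and $w_h=\calL_Gh^\top+kw_p$, where $\calL_Gh\,w_p=0$ and $k$ is large.

\section{Problem Statement}

The following assumptions are in force in all results. Smooth means $C^\infty$. For directions and the vector fields they define, smoothness is required only away from the origin.

\begin{assumption}\label{as:data}
The functions $f,G,V,h,\alpha_l,\alpha_h$ are smooth, $\rank G(x)=n$ for all $x$, and $\alpha_h'(0)>0$. The function $V$ is positive definite and proper, has no critical point other than $0$, and satisfies $\nabla^2V(0)\succ0$. The set $\{h>0\}$ is connected and contains $0$. The set $\partial\calC=\{h=0\}$ is compact and nonempty, and $\nabla h\neq0$ on it.
\end{assumption}

\begin{assumption}\label{as:rate}
$F_l(x)>0$ for all $x\ne0$.
\end{assumption}

For constant $G$ and compact $\partial\calC$, full actuation already follows from the condition $\calL_Gh\ne0$ of \cite{yi}, since every direction is normal to $\partial\calC$ somewhere. Assumption~\ref{as:rate} ensures that $w_l$ has an effect, because $\bar u_l=0$ wherever $F_l\le0$. It holds if $f=0$. It can always be met by enlarging $\alpha_l$, since $\calL_fV=O(V)$ near the origin.

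It is convenient to describe the directions in the state space. Define
\[
e=f+Gw_l\bar u_l,\quad v=Gw_h,\quad \sigma=\nabla h^\top e+\alpha_h(h).
\]
We call $e$ the \emph{nominal field} and $\sigma$ its \emph{slack}. Solving \eqref{eq:dcp} as in \cite[Thm.~1]{yi} gives
\begin{gather}
\nabla V^\top e=-\alpha_l(V),\label{eq:nominal}\\
\dot x=X(x):=e+\bar u_h v,\qquad \bar u_h=\frac{(-\sigma)_+}{\nabla h^\top v}.\label{eq:loop}
\end{gather}
Near a point of $\calC$ with $\nabla h=0$, we have $\sigma>0$ and $\bar u_h=0$. Hence $X$ is locally Lipschitz on $\calC\setminus\{0\}$. Since $\dot h=\max\{\nabla h^\top e,-\alpha_h(h)\}$, the set $\calC$ is forward invariant.

Conversely, let $e$ and $v$ be locally Lipschitz, with $e$ satisfying \eqref{eq:nominal} and $\nabla h^\top v>0$ wherever $\nabla h\ne0$. They arise from the admissible directions
\begin{equation}\label{eq:back}
w_l=G^\dagger(e-f),\qquad w_h=G^\dagger v,
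\end{equation}
where $G^\dagger=G^\top(GG^\top)^{-1}$. We may therefore design $e$ and $v$ directly. Let
\[
e_0=-\alpha_l(V)\frac{\nabla V}{\|\nabla V\|^2},\qquad
\Pi=I-\frac{\nabla V\nabla V^\top}{\|\nabla V\|^2}.
\]
A nominal field is \emph{regular} if it is locally Lipschitz and satisfies \eqref{eq:nominal} on all of $\R^n\setminus\{0\}$, and equals $e_0$ near $0$. As $e_0=O(\|x\|)$, the slack of a regular field is positive near $0$. The origin of \eqref{eq:loop} is then asymptotically stable for every $v$.

Modifying $w_h$ alone, as in \cite{yi}, can fail even for a cup.

\begin{example}\label{ex:cup}
Let $\dot x=x+u$, $V=\|x\|^2/2$, $\alpha_l(V)=V$, and $w_l=-\calL_GV^\top$, so that $e=-x/2$. With $c=(0,\dots,0,3)$, suppose that $h=1-\|x-c\|^2$ near the half ball $\{\|x-c\|\le1,\ x_n\le3\}$. On its flat side, $\sigma=\|x-c\|^2+\alpha_h(h)>0$, so $X=e$ and $\dot x_n<0$. Its round side lies in $\partial\calC$. Thus the half ball is forward invariant for every $w_h$.
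\end{example}

\begin{problem*}
Given \eqref{eq:sys} and fixed $V,h,\alpha_l,\alpha_h$, determine whether almost globally stabilizing directions $w_l,w_h$ exist, and construct them when they do.
\end{problem*}

The critical points of $V|_{\partial\calC}$ form two disjoint compact sets,
\begin{align*}
\calP&=\{x\in\partial\calC:\nabla V=\mu\nabla h\text{ with }\mu>0\},\\
\calN&=\{x\in\partial\calC:\nabla V=\mu\nabla h\text{ with }\mu<0\}.
\end{align*}
By \eqref{eq:nominal}, every nominal field satisfies
\begin{equation}\label{eq:signs}
\sigma<0\ \text{ on }\calP,\qquad \sigma>0\ \text{ on }\calN .
\end{equation}
If $V$ is pictured as height, $\calP$ consists of the horizontal points of floors and $\calN$ of the horizontal points of ceilings. The difficulty is that $w_h$ never acts near $\calN$.

\begin{lemma}\label{le:min}
On each component $S$ of $\partial\calC$, every global minimizer of $V|_S$ belongs to $\calN$.
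\end{lemma}

\begin{proof}
By the Jordan--Brouwer theorem, $\R^n\setminus S$ has two components. One contains the connected set $\{h>0\}$. Let $O$ be the closure of the other. The proper function $V$ has no critical point in $O$, so it attains its minimum over $O$ on $S$. At a minimizer of $V|_S$, therefore, $\nabla V$ is normal to $S$ and points into $O$, while $\nabla h$ points out of $O$.
\end{proof}

\section{Safety Directions for a Fixed Nominal Field}

This section gives two tools for choosing $v$ once $e$ is known. Section~\ref{sec:design} constructs nominal fields to which they apply.

The first tool writes $e$ as a gradient field in a suitable metric, as in \cite{barta}. The closed loop then becomes a version of the safe gradient flow of \cite{allibhoy}.

\begin{definition}
The closed loop \eqref{eq:loop} is \emph{saddle-only} if the origin is asymptotically stable, the other equilibria in $\calC$ are finitely many hyperbolic saddles on $\partial\calC$, and every trajectory in $\calC$ converges to an equilibrium.
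\end{definition}

The stable set of a hyperbolic saddle has measure zero. Directions that give a saddle-only closed loop are thus almost globally stabilizing.

\begin{proposition}\label{pr:lyap}
Let $e$ be a smooth regular nominal field. Let $W:\calC\to\R$ be smooth, have compact sublevel sets, and satisfy $\nabla W^\top e<0$ on $\calC\setminus\{0\}$. Let $\calE$ be the set of critical points of $W|_{\partial\calC}$ at which $\sigma<0$. Suppose that each of them is nondegenerate and is not a local minimum of $W|_{\partial\calC}$. Then
\begin{equation}\label{eq:metric}
v=M\nabla h,\qquad
M=I-\frac{\nabla W\nabla W^\top}{\|\nabla W\|^2}-\frac{ee^\top}{\nabla W^\top e}
\end{equation}
gives a saddle-only closed loop whose saddles are the points of $\calE$.
\end{proposition}

\begin{proof}
The matrix $M$ is a sum of two positive semidefinite matrices whose kernels, $\R\nabla W$ and $e^\perp$, intersect trivially. So $M\succ0$. Also $M\nabla W=-e$, which gives $X=-Md$ with $d=\nabla W-\bar u_h\nabla h$. By complementarity,
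\[
\dot W=(d+\bar u_h\nabla h)^\top X=-d^\top Md-\bar u_h\alpha_h(h)\le0 .
\]
Equality at $x\ne0$ forces $d=0$, then $\bar u_h>0$, and then $h=0$, so $x\in\calE$. Conversely, at a point of $\calE$ we have $\nabla W=\mu\nabla h$ and $\sigma=-\mu\nabla h^\top M\nabla h$. Hence $\bar u_h=\mu$ and $X=0$.

No critical point of $W|_{\partial\calC}$ has $\sigma=0$, because $\nabla W^\top e\neq0$. So $\calE$ is compact and discrete, hence finite. By LaSalle's principle, every trajectory converges to a point of $\calE\cup\{0\}$.

Near a point of $\calE$, the field $X$ is smooth and $\dot h=-\alpha_h(h)$. On $\partial\calC$ it is tangent, and $\xi^\top M^{-1}X=-\xi^\top\nabla W$ for all tangent vectors $\xi$. Thus it restricts to the negative gradient of $W|_{\partial\calC}$ in the metric $M^{-1}$. Its linearization has the eigenvalue $-\alpha_h'(0)<0$ and $n-1$ further nonzero real eigenvalues, at least one of which is positive.
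\end{proof}

The second tool needs only open-loop paths. For $p\in\R^n$, set
\begin{equation}\label{eq:vp}
v=\nabla h+\bigl(\|\nabla h\|^2I-\nabla h\nabla h^\top\bigr)p .
\end{equation}
Then $\nabla h^\top v=\|\nabla h\|^2$, and \eqref{eq:loop} becomes a control-affine system
\begin{equation}\label{eq:aux}
\dot x=X(x,p)=X_0(x)+X_1(x)p .
\end{equation}
For regular $e$, its coefficients are locally Lipschitz on a neighborhood of $\calC\setminus\{0\}$. If $\nabla h^\top p=1$, then $X=e+(-\sigma)_+p$. Where $\sigma<0$, the available velocities are therefore exactly those with $\nabla h^\top\xi=-\alpha_h(h)$, and such a velocity $\xi$ is produced by
\begin{equation}\label{eq:steer}
p=(\xi-e)/(-\sigma).
\end{equation}

We pass from paths to a feedback using Rantzer's density criterion and his observation that it is convex in the density and its flux \cite{rantzer}. See \cite{rifford} for a different route from controllability to almost global stabilization. Let $V_*=\min_{\partial\calC}V$.

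\begin{proposition}\label{pr:paths}
Let $e$ be a regular nominal field. Suppose that every point of $\calP$ can be driven into $\{V<V_*\}$ by \eqref{eq:aux} with a bounded measurable input. Then there is a smooth $p(x)$ for which $e$ and \eqref{eq:vp} define almost globally stabilizing directions.
\end{proposition}

\begin{proof}
Choose $b>0$ such that $h>0$ and $\sigma>0$ on $\{0<V\le2b\}$, and let $\calB=\{V<b\}$. Every trajectory that reaches $\overline\calB$ converges to the origin.

\emph{Step 1: every point of $\calC$ can be driven into $\calB$.}
The points for which this fails form a closed set that is forward invariant under all inputs. Suppose it is nonempty, and let $x$ minimize $V$ on it. Then $\nabla V^\top X(x,p)\ge0$ for all $p$, so $\sigma(x)<0$ by \eqref{eq:nominal}. The linear form $\nabla V^\top\xi$ is thus nonnegative on the hyperplane $\nabla h^\top\xi=-\alpha_h(h)$. This gives $\nabla V=\mu\nabla h$ with $\mu\alpha_h(h)\le0$. Both $\nabla V^\top e$ and $\nabla h^\top e$ are negative, so $\mu>0$ and $h=0$. Hence $x\in\calP$. By hypothesis, $x$ can be driven to a point with smaller $V$, a contradiction.

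\emph{Step 2: a density.}
For $x_0\in\calC\setminus\calB$, let $\gamma:[0,T]\to\calC\setminus\{0\}$ be a trajectory from $x_0$ into $\calB$, with input $p_0(t)$. Let $L$ be a Lipschitz constant of all the fields $X(\cdot,p_0(t))$ on a compact neighborhood of $\gamma$. Let $\beta$ be smooth, nonincreasing, positive on $(-\infty,1)$, and zero on $[1,\infty)$. Define
\begin{align*}
z(t,x)&=\delta^{-2}\exp(-2Lt)\,\|x-\gamma(t)\|^2,\\
r(t,x)&=\exp((nL+1)t)\,\beta(z(t,x)).
\end{align*}
For small $\delta$, every $r(t,\cdot)$ is supported in that neighborhood, and $r(T,\cdot)$ is supported in $\calB$. The Lipschitz bound gives $\partial_tz+\nabla z^\top X\le0$ and $\dv X\ge-nL$ there. Hence, almost everywhere,
\[
\partial_tr+\dv\bigl(rX(\cdot,p_0(t))\bigr)\ge r .
\]
The functions $\rho=\int_0^Tr\,dt$ and $q=\int_0^Trp_0\,dt$ are smooth and compactly supported, and $\rho(x_0)>0$. Integration in $t$ yields
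\begin{equation}\label{eq:density}
\dv(\rho X_0+X_1q)\ge\rho\quad\text{a.e. outside }\calB .
\end{equation}

Countably many of the sets $\{\rho>0\}$ cover $\calC\setminus\calB$. Add the corresponding pairs with positive weights, and call the sum $(\rho,q)$ again. Take the weights so small that the series converge in every $C^k$ and that $\rho+\|\rho X_0+X_1q\|$ is integrable. Then \eqref{eq:density} still holds. Set $p=q/\rho$, and multiply it by a smooth cutoff that is $0$ on $\calB$ and $1$ on $\{V\ge2b\}$. The cutoff does not change the closed loop $X$, and it makes $p$ smooth on all of $\calC$.

\emph{Step 3: convergence.}
On the open set $O=\{\rho>0\}\setminus\overline\calB$, we have $\dv(\rho X)\ge\rho$ almost everywhere. Let $\Phi_t$ be the flow of $X$ in $O$, and $\tau(x)$ its lifetime. For compact, and hence for measurable, $E\subset\{\tau>t\}$,
\[
\int_{\Phi_t(E)}\rho\,dx\ge\exp(t)\int_E\rho\,dx .
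\]
For smooth fields this follows from Liouville's formula. In our case, apply that formula to the mollified density $\rho_\epsilon$ and the field $(\rho X)_\epsilon/\rho_\epsilon$. These satisfy the same divergence inequality on compact subsets of $O$ and converge locally uniformly as $\epsilon\to0$.

With $\omega=1+\|X\|$, it follows that
\[
\int_{\{\tau>t\}}\omega(\Phi_t(x))\rho(x)\,dx\le\exp(-t)\int_O\omega\rho\,dx .
\]
The right-hand side is integrable over $t\ge0$. So almost every trajectory has finite lifetime and finite length in $O$, and therefore ends at a point outside $O$. If it starts in $\calC$, that point lies in $\calC\setminus O\subset\overline\calB$.
\end{proof}

\section{CLF-CBF-DCP Direction Design}\label{sec:design}

The safety direction acts only where $\sigma<0$. Our designs enlarge this set by steering the nominal field toward the obstacle along the level sets of $V$.

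\subsection{Generic Obstacles in Dimension at Least Three}

Let $\chi$ be a smooth function with compact support in $\R^n\setminus\{0\}$ that equals $1$ on $\partial\calC$. For $\kappa>0$, define the regular nominal field
\begin{equation}\label{eq:tilt}
e=e_0-\kappa\chi\,\Pi\nabla h .
\end{equation}
In \eqref{eq:back}, the tilt adds to $w_l$ a term in the null space of $\calL_GV$. It mirrors the term that \cite{yi} adds to $w_h$.

\begin{theorem}\label{th:generic}
Let Assumptions~\ref{as:data} and~\ref{as:rate} hold, let $n\ge3$, and suppose that $\calN$ is finite. For every sufficiently large $\kappa$, the nominal field \eqref{eq:tilt} admits a smooth safety direction for which the closed loop is saddle-only.
\end{theorem}

\begin{proof}
We first lower $V$ on $\partial\calC$ so that no local minimum remains outside $\calN$. We then extend the result to a function $W$ as in Proposition~\ref{pr:lyap}.

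\emph{Step 1: a navigation function on the boundary.}
Fix a component $S$ of $\partial\calC$ and a minimizer $z$ of $V|_S$. By Lemma~\ref{le:min}, $z\in\calN$ and $V>V(z)$ on $\calP\cap S$. Remove from $S$ small open balls around the other points of $\calN$, with disjoint closures that miss $\calP\cup\{z\}$. The remaining compact manifold $S_0$ is connected because $\dim S\ge2$.

Every compact connected manifold carries a Morse function whose only local minimum is a prescribed interior point and which, if the boundary is nonempty, is maximal exactly on the boundary \cite{morse,kr}. Take such a function $\varphi$ on $S_0$ with minimum at $z$. After composing it with a smooth function of positive derivative, we have
\[
\varphi>V\ \text{ on }\{z\}\cup\partial S_0,\qquad \varphi<V\ \text{ on }\calP\cap S .
\]
After adding a small constant, we also have $\varphi\ne V$ at the critical points of $\varphi$. Neither $\varphi$ nor $V|_S$ then has a critical point on $\{\varphi=V\}$.

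\emph{Step 2: a smoothed minimum.}
Let $\eta$ be smooth, with $\eta(s)=0$ for $s\le-1$, $\eta(s)=s$ for $s\ge1$, and $\eta''>0$ on $(-1,1)$. Define
\[
\psi=\delta\,\eta\bigl((V-\varphi)/\delta\bigr)\ge0,\qquad g=V-\psi .
\]
For small $\delta>0$, $\psi$ vanishes near $z$ and near $\partial S_0$. Extend it by zero to $S$, so that its support misses $\calN$. With derivatives taken on $S$,
\begin{align*}
dg&=(1-\eta')\,dV+\eta'\,d\varphi,\\
\nabla^2g&=(1-\eta')\nabla^2V+\eta'\nabla^2\varphi-\frac{\eta''}{\delta}(dV-d\varphi)^{\otimes2}.
\end{align*}
The critical points of $g$ are of three kinds.
\begin{itemize}
\item In the removed balls and where $V-\varphi<-\delta$, we have $g=V$. The critical points there lie in $\calN$.
\item Where $V-\varphi>\delta$, we have $g=\varphi$. The critical points there differ from $z$, so their Hessians have a negative eigenvalue.
\item Where $|V-\varphi|\le\delta$, both $\|dV\|$ and $\|d\varphi\|$ lie between positive constants independent of small $\delta$. At a critical point, $dV=\eta'(dV-d\varphi)$ and $-d\varphi=(1-\eta')(dV-d\varphi)$. So $\|dV-d\varphi\|$, $\eta'$, and $1-\eta'$ have positive lower bounds independent of $\delta$, and hence so does $\eta''$. For small $\delta$, the last term gives $\nabla^2g$ a negative eigenvalue.
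\end{itemize}
The critical points of the last two kinds form a compact subset of $\{\psi>0\}$. A $C^2$-small perturbation of $\psi$, compactly supported in $\{\psi>0\}$, makes the critical points in that open set nondegenerate. It preserves $\psi\ge0$ and the negative eigenvalues. Repeat the construction on every component of $\partial\calC$.

\emph{Step 3: extension to $\calC$.}
On $\partial\calC$, the slack of \eqref{eq:tilt} is $\nabla h^\top e_0-\kappa\|\Pi\nabla h\|^2$. On the compact set $\supp\psi$, the coefficient of $\kappa$ vanishes only on $\calP$, where the slack is negative by \eqref{eq:signs}. Hence $\sigma<0$ on $\supp\psi$ for all large $\kappa$.

Let $\Phi_t$ be the flow of $e$. For $y\in\partial\calC$ near $\supp\psi$ and $0\le t<\epsilon$ with $\epsilon$ small, the map $(y,t)\mapsto\Phi_{-t}(y)$ gives coordinates on a relatively open subset of $\calC$. Let $\beta$ be smooth and nonincreasing, with $\beta(0)=1$ and $\beta(t)=0$ for $t\ge\epsilon/2$. Set
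\[
W=V-\psi(y)\beta(t)
\]
on this subset and $W=V$ elsewhere. Along $e$, the coordinate $y$ is constant and $\dot t=-1$. Thus $\nabla W^\top e=-\alpha_l(V)+\psi\beta'<0$. Finally, $W|_{\partial\calC}=g$, and $\calE$ misses $\calN$ by \eqref{eq:signs}. Proposition~\ref{pr:lyap} applies.
\end{proof}

\begin{remark}
The set $\calN$ is finite whenever $V|_{\partial\calC}$ is a Morse function, which is an open and dense condition. The tilt may be confined to any neighborhood of $\partial\calC$. The construction does not involve $\alpha_h$, so the same directions work for every barrier rate allowed by Assumption~\ref{as:data}.
\end{remark}

\subsection{Arbitrary Obstacles in Dimension at Least Three}

In general, $\calN$ can disconnect a component of $\partial\calC$, as happens for some obstacles of revolution. We then lead the state through the interior of $\calC$.

Let $\calI$ be the open set where $\nabla V$ and $\nabla h$ are linearly independent. On $\calI$, choose smooth fields $a_V,a_h$ with
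\[
\nabla V^\top a_V=\nabla h^\top a_h=1,\qquad \nabla V^\top a_h=\nabla h^\top a_V=0 .
\]
On the connected open set $\Omega=\{h>0\}\setminus\{0\}$, define
\[
K(x)=\bigl\{\xi:\nabla V^\top\xi<0,\ \text{ or }\ x\in\calI\text{ and }\nabla h^\top\xi<0\bigr\}.
\]
A piecewise $C^1$ curve in $\Omega$ is \emph{descending} if its one-sided velocities lie in $K$ at every point. This condition is open in the $C^1$ topology.

\begin{lemma}\label{le:curve}
From every point of $\Omega$, some descending curve leads into $\{V<V_*\}$.
\end{lemma}

\begin{proof}
Let $\calA$ be the set of endpoints of descending curves from the given point. It is nonempty and open. Take $y\in\partial\calA\cap\Omega$ and a coordinate box $Q\subset\Omega$ around $y$ in which $V$ is the first coordinate. Coordinate segments that decrease $V$ are descending. Since $y\in\overline\calA\setminus\calA$, it follows that
\begin{equation}\label{eq:box}
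\calA\cap Q=\{V<V(y)\}\cap Q .
\end{equation}
If $y\in\calI$, a short segment arriving at $y$ with velocity $a_V(y)-a_h(y)$ would be descending and would start in $\calA$. This would put $y$ in $\calA$, so $y\notin\calI$.

Thus $\partial\calA\cap\Omega$ is locally a level set of $V$, and $h$ is locally constant on it. Consequently, the set
\[
\{x\in\partial\calA:V(x)=V(y),\ h(x)=h(y)\}
\]
is open and closed in $\{V=V(y)\}$. This level set is connected, because the gradient flow retracts $\R^n\setminus\{0\}$ onto it. So the whole level set lies in $\partial\calA$.

Suppose that $V\ge V_*$ on $\calA$. Take a path in $\Omega$ from $\calA$ to a point with $V<V_*$, and let $y$ be its last point in $\overline\calA$. After $y$, the path avoids $\{V=V(y)\}$ and ends below this level, so it stays below it. By \eqref{eq:box}, it lies in $\calA$ just after $y$, a contradiction.
\end{proof}

\begin{theorem}\label{th:all}
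Let Assumptions~\ref{as:data} and~\ref{as:rate} hold, and let $n\ge3$. Then almost globally stabilizing directions exist.
\end{theorem}

\begin{proof}
We build a nominal field that satisfies the hypothesis of Proposition~\ref{pr:paths}. If $\calP$ is empty, $e_0$ does. Otherwise, let $U_1,\dots,U_J$ be the components of $\partial\calC\setminus\calN$ that meet the compact set $\calP$. Each $U_j$ contains a point $y_j\in\calI$. Indeed, if $U_j\subset\calP$, then $U_j$ would be open and closed in $\partial\calC$, contrary to Lemma~\ref{le:min}.

\emph{Step 1: disjoint exit curves.}
For small $\delta$ and $|t|\le\delta$, let $c_j(t)$ solve
\[
c_j'=-\alpha_l(V)a_V+(t)_+a_h,\qquad c_j(0)=y_j .
\]
These arcs are disjoint, embedded, and contained in $\calI$. Along them, $V$ decreases and $h=(t)_+^2/2$. Continue each one from $c_j(\delta)$ into $\{V<V_*\}$ by Lemma~\ref{le:curve}.

Corners can be removed as follows. At a corner $x$, the set $K(x)$ is an open half-space or a union of two overlapping ones. It therefore contains a path $\xi(s)$, $0\le s\le1$, from the incoming to the outgoing velocity. Insert a piece with velocity $\xi(t/\epsilon)$, $0\le t\le\epsilon$, and translate the rest of the curve accordingly. For small $\epsilon$, the curve is still descending for $t>0$ and still ends in $\{V<V_*\}$. Now decrease $\delta$ so that $h(c_j(t))\ge\delta^2/2$ for all $j$ and all $t\ge\delta$.

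Since $n\ge3$, smooth embeddings are $C^1$-dense among maps of a compact one-manifold into $\R^n$ \cite[Ch.~2]{hirsch}. Approximate the disjoint union of the curves by an embedding. Pass from each $c_j$ to its approximation with a fixed cutoff on $[\delta/4,\delta/2]$. For a close approximation, the parts with $t\le\delta$ remain disjoint and embedded, and so are the parts with $t\ge\delta/2$. The values of $h$ separate the parts with $t\le\delta/2$ from those with $t\ge\delta$. We obtain disjoint embedded curves $c_j:[-\delta,T_j]\to\calC\setminus\{0\}$ with Lipschitz derivatives. They are unchanged for $t\le\delta/4$, are descending for $t>0$, and end in $\{V<V_*\}$.

\emph{Step 2: the nominal field on the curves.}
Write $c=c_j$, $V'=(V\circ c)'$, and $h'=(h\circ c)'$. For $t\le0$, set $e=c'+ta_h$, which has slack $t$. For $t\ge0$, consider
\begin{align*}
e_1&=\alpha_l(V)\,c'/(-V')&&\text{where }V'<0,\\
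e_2&=-\alpha_l(V)a_V-(\alpha_h(h)+1)a_h&&\text{where }c\in\calI .
\end{align*}
Both satisfy \eqref{eq:nominal}, and $e_2$ has slack $-1$. On $[0,\delta/4]$, we have $e_1=c'$, with nonnegative slack.

The compact set $\{t:V'\ge0\}$ has a neighborhood in $(\delta/4,T_j]$ on which $c\in\calI$ and $h'$ is negative and bounded away from zero. There $\nabla h^\top e_1\to-\infty$ as $V'\uparrow0$. Shrink the neighborhood so that $e_1$ has negative slack wherever it is defined in it. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, supported in this neighborhood and equal to $1$ near $\{V'\ge0\}$. For $t\ge0$, set $e=(1-\zeta)e_1+\zeta e_2$. Then $e$ is Lipschitz on $[-\delta,T_j]$, and $\sigma<0$ on $\supp\zeta$.

\emph{Step 3: the curves are trajectories of \eqref{eq:aux}.}
For $t\le0$, the input $p=a_h$ gives $X=c'$. Where $t>0$ and $\sigma\ge0$, we have $X=e_1$. Where $t>0$ and $\sigma<0$, we have $t>\delta/4$ and $h'<0$. There we use \eqref{eq:steer} with
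\[
\xi=\alpha_h(h)\,c'/(-h').
\]
This input is bounded on $\supp\zeta$ by compactness. Elsewhere it equals $e/(\nabla h^\top e)$, which is bounded because $|\nabla h^\top e|>\alpha_h(h)$ and $h$ has a positive lower bound for $t\ge\delta/4$. The resulting velocity is a continuous positive multiple of $c'$, so the curve is traversed in finite time.

\emph{Step 4: extension.}
Let $\Gamma$ be the union of the curves. They are disjoint and embedded, so $e-e_0$ is a Lipschitz function on $\Gamma$, orthogonal to $\nabla V$. Extend it to a Lipschitz field $Y$ on $\R^n$. Let $\chi$ be smooth, compactly supported in $\R^n\setminus\{0\}$, and equal to $1$ on $\Gamma\cup\partial\calC$. Then
\[
e=e_0+\chi\,\Pi\bigl(Y-\kappa\dist(\cdot,\Gamma)\nabla h\bigr)
\]
is a regular nominal field with the prescribed values on $\Gamma$.

Since $\dim U_j\ge2$, the manifold $U_j\setminus\{y_j\}$ is connected. It therefore has a compact connected subset $D_j$ containing $\calP\cap U_j$ and $c_j(-\delta)$. On $D_j$, the slack decreases with $\kappa$ at the rate $\dist(\cdot,\Gamma)\|\Pi\nabla h\|^2$. This rate vanishes only on $\calP$ and on $c_j([-\delta,0))$, where the slack is already negative. For large $\kappa$, each $D_j$ thus lies in one component of $\partial\calC\cap\{\sigma<0\}$.

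By \eqref{eq:steer}, every smooth path in such a component is a trajectory of \eqref{eq:aux}. So each point of $\calP$ can be driven to some $c_j(-\delta)$, and then along $c_j$ into $\{V<V_*\}$. Proposition~\ref{pr:paths} applies.
\end{proof}

\subsection{Planar Obstacles}

Both proofs above use $n\ge3$, and their conclusions fail in the plane. Let $n=2$, and suppose that $V|_{\partial\calC}$ has finitely many critical points. By Lemma~\ref{le:min}, the components of $\partial\calC\setminus\calN$ are finitely many open arcs. Near each end of an arc, $V$ is strictly monotone.

\begin{definition}
An end of a component of $\partial\calC\setminus\calN$ is \emph{rising} if $V$ increases as the end is approached, and \emph{falling} otherwise. A component with two rising ends is a \emph{trap}.
\end{definition}

Each maximal trajectory of a regular nominal field crosses every positive level of $V$ once, running from infinity to the origin. We say that $\calC$ has a \emph{clear approach} if, for some smooth regular nominal field, one such trajectory misses $\partial\calC$. For $V=\|x\|^2/2$, it suffices that one ray from the origin misses the obstacles.

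\begin{theorem}\label{th:plane}
Let Assumptions~\ref{as:data} and~\ref{as:rate} hold, let $n=2$, and suppose that $V|_{\partial\calC}$ has finitely many critical points.
\begin{enumerate}
\item[(i)] If there is a trap, then for all admissible directions, a nonempty open set of safe states converges to $\partial\calC$.
\item[(ii)] If there is no trap and $\calC$ has a clear approach, then some smooth directions give a saddle-only closed loop with exactly one saddle on each component of $\partial\calC$. No admissible directions give fewer undesired equilibria.
\end{enumerate}
In particular, given a clear approach, almost globally stabilizing directions exist if and only if there is no trap.
\end{theorem}

\begin{proof}
\emph{(i)} Parameterize the trap regularly by $s\in(0,1)$. By \eqref{eq:signs}, $dV/ds\ne0$ wherever $\sigma\ge0$. So $\{\sigma\ge0\}$ splits into disjoint relatively closed sets $E^-$ and $E^+$, according to the sign of $dV/ds$. Both ends are rising and lie in $\calN$. Hence $E^-$ contains all $s$ near $0$, and $E^+$ contains all $s$ near $1$. Let
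\[
s_1=\max E^-,\qquad s_2=\min\bigl(E^+\cap[s_1,1)\bigr).
\]
Then $\sigma<0$ on $(s_1,s_2)$, and $\sigma=0$ at $s_1$ and $s_2$. At these two points, $X=e$ is tangent to $\partial\calC$ and decreases $V$. So $\dot s>0$ at $s_1$ and $\dot s<0$ at $s_2$.

Use $(s,h)$ as coordinates near the arc. Choose $\nu>0$ small, and then $\epsilon>0$ small. On the rectangle $[s_1+\nu,s_2-\nu]\times[0,\epsilon]$, we have $\sigma<0$, so $\dot h=-\alpha_h(h)$. By continuity, $X$ points strictly inward across its two lateral sides. The rectangle is therefore forward invariant, and $h\to0$ in it.

\emph{(ii) Step 1: the nominal field.}
In each component of $\partial\calC\setminus\calN$, choose a compact subarc $A_i$ whose nonempty interior contains all points of $\calP$ in that component. Let $\hat e$ be a field that gives a clear approach, with slack $\hat\sigma$. By \eqref{eq:signs}, there is a smooth function $\sigma^*$ on $\partial\calC$ that equals $\hat\sigma$ near $\calP\cup\calN$, is negative in the interior of each $A_i$, and is positive off $\bigcup_iA_i$. Extend $\sigma^*-\hat\sigma$ to a smooth function $\mu$ with compact support in $\calI$, disjoint from the unobstructed trajectory. Then $e=\hat e+\mu a_h$ is a smooth regular nominal field. It retains that trajectory and has slack $\sigma^*$ on $\partial\calC$.

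At an endpoint of $A_i$, the field $e$ is tangent to $\partial\calC$ and decreases $V$. It thus points out of $A_i$ on the side of a falling end, and into $A_i$ on the side of a rising end.

\emph{Step 2: ordering the arcs.}
Label each trajectory of $e$ by the point $\theta$ at which it meets the closed curve $\{V=1\}$. After the origin and the unobstructed trajectory are removed, $(\theta,V)$ identifies the rest of the plane with a strip $(0,1)\times(0,\infty)$. In this strip, $e$ points vertically down. Since $e$ is transverse to the interior of $A_i$, each $A_i$ is the graph of a continuous function over a compact $\theta$-interval.

Among finitely many disjoint graphs of this kind, one has no other passing below it. This fact is known in computational geometry \cite{guibas}, and the proof is short. Call a graph exposed if no graph passes below its left endpoint. The lowest of the graphs that start furthest left is exposed. Let $A$ be an exposed graph that starts furthest right. Suppose some graph passes below $A$, and let $\theta_1$ be the least abscissa at which this happens. Then $\theta_1$ lies strictly to the right of the left endpoint of $A$. Since graphs cannot cross, the lowest graph at $\theta_1$ must start there. It is exposed, contrary to the choice of $A$.

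Applying this fact repeatedly, number the arcs so that $A_j$ never passes above $A_i$ when $j<i$.

\emph{Step 3: the function $W$.}
For each $i$, choose a smooth $H_i\ge0$ on the strip that is nondecreasing in $V$ and equals $1$ on $A_i$. We require that it vanish on $A_1,\dots,A_{i-1}$, for small $V$, and for $\theta$ near $0$ and $1$. To obtain it, cover $A_i$ by finitely many thin upward half-strips that miss the earlier arcs. Then take $H_i=1-\prod_k(1-b_k(\theta)\beta_k(V))$, with bump functions $b_k$ and nondecreasing cutoffs $\beta_k$ adapted to this cover.

Since there is no trap, each component has a falling end. If it has exactly one, let $\ell_i(\theta)$ be a positive affine function on $[0,1]$ that strictly decreases toward that end. If it has two, let $\ell_i$ be a positive strictly concave quadratic whose vertex lies at the middle of the $\theta$-interval of $A_i$. Define
\[
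W_0=V,\qquad W_i=W_{i-1}+k_i\,\ell_i(\theta)H_i,\qquad k_i>0 .
\]
Each $W_i$ extends smoothly to $\R^2$ and satisfies $W_i\ge V$ and $\nabla W_i^\top e\le-\alpha_l(V)$.

By Step 1, near each endpoint of $A_i$, the derivative of $W_{i-1}$ along the arc is nonzero, and $\ell_i(\theta)$ is monotone in the same direction. Away from the endpoints, the term $k_i\ell_i$ dominates in $C^2$ as $k_i\to\infty$. Choose $k_i$ large. Then $W_i|_{A_i}$ has no critical point in the affine case. In the quadratic case it has exactly one, a nondegenerate maximum. Later steps do not change the values on $A_i$. Proposition~\ref{pr:lyap} therefore applies to the last function $W$ of the sequence.

\emph{Step 4: counting equilibria.}
Because of the clear approach, no component $S$ of $\partial\calC$ encloses the origin. Along $S$, the fields $\nabla V$ and $\nabla W$ thus have winding number $0$, while $\nabla h$ has winding number $1$. The angle from $\nabla h$ to $\nabla W$ is zero exactly on $\calE\cap S$. These points are nondegenerate maxima of $W|_S$, so the angle crosses zero in the same direction at each of them. Hence there is exactly one.

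Finally, suppose that some admissible directions give no equilibrium on $S$. There $X$ is never a negative multiple of $\nabla h$, since $\dot h\ge0$. It is never a negative multiple of $e$, since either $X=e$, or $X$ is tangent to $S$ and $e$ is not. So $\nabla h$ and $e$ have the same winding number. By \eqref{eq:nominal}, $e$ has the winding number of $-\nabla V$, which is $0$. This is a contradiction.
\end{proof}

\begin{remark}
Part (i) uses \eqref{eq:nominal} only through $\nabla V^\top e<0$. It therefore also applies to the CBF-QP filter, with any locally Lipschitz positive definite weighting matrix, of any locally Lipschitz nominal controller that strictly decreases $V$.
\end{remark}

\section{Evaluation}

We apply the criteria analytically to $\dot x=x+u$, with quadratic $V$, $\alpha_l(V)=V$, and $\alpha_h(h)=h$. Here $F_l=3V$, so Assumption~\ref{as:rate} holds.

\emph{Case 1: the scenarios of \cite{yi}.}
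The obstacle is a disc or a nonconvex Cassini oval in $\{x_2>0\}$, and $V$ is a diagonal quadratic form. The negative $x_2$-axis gives a clear approach. The function $V|_{\partial\calC}$ is analytic and nonconstant, so it has finitely many critical points. On $\partial\calC$, we have $\partial V/\partial x_2>0$, while $\partial h/\partial x_2$ is positive on the upper half and negative on the lower half. Thus $\calP$ lies in the upper half and $\calN$ in the lower half.

On a component of $\partial\calC\setminus\calN$ contained in the lower half, $V$ is monotone. The remaining component contains the upper half. It enters the lower half on both sides with vertical tangent, so both of its ends are falling. There is no trap, and Theorem~\ref{th:plane} gives almost global convergence with a single saddle in all three scenarios.

\emph{Case 2: a planar trap.}
Let $V=\|x\|^2/2$. In polar coordinates $(R,\vartheta)$, consider the simple closed curve
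\[
\vartheta=\sin s,\qquad R=3+\sin^2s-\cos s,\qquad |s|\le\pi .
\]
Thicken the part $|s|\le5\pi/6$ outward, symmetrically in $\vartheta$, to a smooth obstacle diffeomorphic to a disc. We have $dR/ds=\sin s\,(1+2\cos s)$. The point $s=0$ lies in $\calP$, and the maxima $s=\pm2\pi/3$ lie in $\calN$. So the arc $|s|<2\pi/3$ is a trap. No directions achieve almost global convergence, and changing the rates or the CBF that describes this obstacle does not help.

\emph{Case 3: the same profile in $\R^3$.}
Rotate the obstacle of Case~2 about the axis $\vartheta=0$ to obtain a flask with an inward-turned lip. Now $\calN$ contains a circle that separates the bottom of the flask from its mouth, and every planar section through the axis contains a trap. Nevertheless, Theorem~\ref{th:all} provides almost globally stabilizing directions.

\section{Conclusion}

For fully actuated systems under Assumptions~\ref{as:data} and~\ref{as:rate}, the two directions of the CLF-CBF-DCP controller suffice for almost global safe stabilization in every dimension $n\ge3$. In the plane, a trap defeats all directions, and traps are the only obstruction for generic safe sets with a clear approach. The constructions use global knowledge of the obstacles and may require large inputs. Planar safe sets with neither a trap nor a clear approach remain unclassified. It is also open whether the closed loop of Theorem~\ref{th:all} can always be made saddle-only.

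\end{document}
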